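\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\nnorm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corro}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{lemmaApp}{Lemma}[section]

\begin{document}

\title{Rank one is as hard as full rank: computational optimality of
regularization-free trace regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
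\maketitle

\begin{abstract}
In trace regression, least squares over the positive semidefinite cone attains
the slow prediction rate of nuclear norm regularization under a weak condition
on the design. Exhaustive search over low-rank matrices does much better. We show
that no efficient estimator can share this gain, assuming that noisy 3-XOR or
tensor PCA is hard at some polynomial distance from its statistical threshold.
The main result is a transfer principle. Any trace regression problem, repeated
many times and enlarged by a vanishing fraction of coordinates, becomes as hard
for efficient estimators at rank one as it is for unrestricted estimators at full
rank. Not even a constant factor is lost in the risk. It follows that, in a
polynomial range of parameters, the slow rate is a lower bound for every efficient
estimator, whatever the rank of its output. Constrained least squares is then
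optimal among efficient estimators up to a logarithmic factor. Under the planted
Boolean vector conjecture, optimality in the exponent extends to the full range of
parameters and to rank-one measurements.
\end{abstract}

\section{Introduction}

Consider observations
\begin{equation}\label{eq:model}
y_i=\tr(X_i\Sigma^*)+\eps_i,\qquad
\eps_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\quad i=1,\ldots,n,
\end{equation}
where the $X_i$ are known symmetric $m\times m$ matrices and $\Sigma^*$ is an
unknown symmetric positive semidefinite (\textsf{spd}) matrix of trace at most
$S$. Slawski, Li and Hein \cite{SLH} studied the estimator
\begin{equation}\label{eq:ls}
\wh\Sigma\in\argmin_{\Sigma\succeq0}\ \sum_{i=1}^n(y_i-\tr(X_i\Sigma))^2 .
\end{equation}
They showed that if a suitable combination of the $X_i$ is well conditioned, its
prediction error is of order $\sigma S\sqrt{m/n}+\sigma^2m/n$, up to logarithms.
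The first term is the \emph{slow rate}, which is also the guarantee for nuclear
norm regularization on general designs \cite{RT}. In this sense the constraint
makes the penalty unnecessary.

The slow rate does not involve the rank of $\Sigma^*$. An exhaustive search over
matrices of rank $r$ attains the \emph{fast rate} $\sigma^2mr/n$ on the same
designs. The comparison in \cite{SLH} therefore leaves a basic question open. Is
regularization unnecessary, or is the nuclear norm simply the wrong regularizer?
A non-convex penalty, a preconditioner or a higher-order relaxation might turn
low rank into smaller error.

We show that in the worst case over designs this cannot be done in polynomial
time, under a standard average-case hypothesis. The reason is general. One can
append a small block to the measurement matrices so that the responses of a
full-rank matrix are reproduced by a matrix of rank one, while no efficient
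procedure learns anything about these responses from the appended block.

\textbf{Related work.} Fast rates are efficiently attainable under restricted
isometry, restricted strong convexity or null space conditions, see
\cite{CP,NW} and, for \eqref{eq:ls}, \cite{SLH,KKRT}. The need for such conditions
has mostly been studied in sparse regression. Zhang, Wainwright and Jordan prove
lower bounds for efficient estimators with sparse output \cite{ZWJ14}, and show
that coordinate-separable penalties cannot improve on the slow rate
\cite{ZWJ17}. Lattice-based hardness for sparse outputs is obtained in
\cite{GVV}. Arbitrary outputs are treated in \cite{BDT,KKMR}, by reduction from
sparse PCA with a nearly critical negative spike. For matrix completion,
\cite{HMRW} prove hardness when the output must have low rank. None of these
results determines the efficient rate in \eqref{eq:model}. Our lower bounds put
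no restriction on the output, and they match the upper bound.

Reductions from random constraint satisfaction to learning with arbitrary output
were developed in \cite{DLS}, and a link with tensor prediction appears in
\cite{BM}. Our transfer principle is similar in spirit to Raghavendra's theorem
\cite{Rag}, which turns every gap instance of a convex relaxation into a hardness
result. Its proof is different. It borrows masking and the hybrid argument from
cryptography \cite{GM}, and from \cite{JLS} the idea of storing corrections in
the factors of a low-rank matrix. Passing from an average to one of its terms
along a martingale is familiar from localization schemes \cite{CE}. Here the
martingale is driven by the secret signs of the hard problem.

\textbf{Outline and contributions of the paper.} Section \ref{sec:analysis}
first records the upper bounds and the hardness assumption. Section
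\ref{sec:transfer} contains the main result, Theorem \ref{theo:main}, and the
transfer principle. Section \ref{sec:slow} deduces the optimality of the slow
rate, and Section \ref{sec:rankone} treats rank-one measurements. Section
\ref{sec:conclusion} discusses the scope of the results. All proofs are given in
the appendix.

\textbf{Notation.} We write $\sym^m$ for the symmetric $m\times m$ matrices and
$\psd^m$ for the \textsf{spd} cone. The symbol $\nnorm{\cdot}_q$ denotes the
$\ell_q$-norm of a vector or the Schatten-$q$-norm of a matrix. A design is
identified with its sampling operator $\cX(\Sigma)=(\tr(X_i\Sigma))_{i\le n}$.
The \emph{advantage} of a test between two distributions is the absolute
difference of its acceptance probabilities.

\section{Analysis}\label{sec:analysis}

\textbf{Preliminaries.} An estimator maps $(\cX,y)$ to any vector
$\wh\mu\in\R^n$, for example $\cX(\wh\Sigma)$. Its \emph{risk} is
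\[
\frac1n\E\nnorm{\wh\mu-\cX(\Sigma^*)}_2^2 .
\]
An estimator or a test is \emph{efficient} if it is computed by randomized
circuits of polynomial size. The circuits may depend on $n,m,S,\sigma$. As usual
(cf.\ \cite{MW}), they read polynomially many bits of each real input. Our
reductions use arithmetic and Gaussian sampling to polynomial precision, and we
suppress the rounding.

We work with the following class of designs. It falls under Proposition 3 of
\cite{SLH}. It contains the Wishart design $X_i=z_iz_i^\T$, $z_i\sim N(0,I)$,
with high probability when $n/m$ exceeds a constant and $n$ is polynomial in $m$.

\begin{cond}\label{cond:design}
$\frac15I\preceq\frac1n\sum_{i=1}^nX_i\preceq2I$ and
$\nnorm{\frac1n\sum_{i=1}^nX_i^2}_\infty\le4m$.
\end{cond}

All rates will be multiples of the rank-one fast rate $\sigma^2m/n$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=\min\Big\{\frac S\sigma\sqrt{\frac nm},\ \frac nm,\ m\Big\},
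\quad\text{so that}\quad
\frac{\sigma^2m}{n}\,\Gamma=
\min\Big\{\sigma S\sqrt{\frac mn},\ \sigma^2,\ \frac{\sigma^2m^2}{n}\Big\}.
\end{equation}
The right-hand side is the slow rate, capped by the bounds for ordinary least
squares. We assume $\Gamma\ge1$, since otherwise the fast rate offers no gain.

\begin{prop}\label{prop:upper}
Let Condition \ref{cond:design} hold, and let $\Sigma^*\in\psd^m$ have trace at
most $S$. There is a universal constant $C$ such that:
\begin{enumerate}
\item[(a)] the estimator \eqref{eq:ls} has risk at most
$C\,\frac{\sigma^2m}{n}\,\Gamma\log(2m)$;
\item[(b)] if $\Sigma^*$ has rank at most $r$, an exhaustive search has risk at
most $C\,\frac{\sigma^2m}{n}\,r\log(2+nS/\sigma)$.
\end{enumerate}
\end{prop}

Part (a) is essentially Theorem 1 of \cite{SLH}, and (b) is a standard covering
bound. Our question is whether an efficient estimator can replace $\Gamma$ by $r$.

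\subsection{The hardness assumption}

An instance of \emph{noisy 3-XOR} with bias $\beta\in(0,1]$ consists of $N$
samples $(i,j,j',s)$, with independent index triples uniform on
$\{1,\ldots,d\}^3$. Under the null distribution, the labels $s$ are independent
uniform signs. Under the planted distribution, a secret $x,p,q\in\{\pm1\}^d$ is
drawn uniformly, and
\[
s=x_i\,p_j\,q_{j'}\,\zeta ,
\]
where the $\zeta$ are independent signs of mean $\beta$.

\begin{hypo}\label{hyp:xor}
There are $\alpha\in(0,1/2)$ and sequences $N=N_d\le d^{O(1)}$ and
$\beta=\beta_d$ with $N\beta^2\ge d^{1+\alpha}$ such that every efficient test
has advantage at most $1/2$ for all large $d$.
\end{hypo}

\emph{Remarks.}
\begin{enumerate}
\item The problem is conjectured to be hard whenever $\beta$ is bounded away from
one and $N\beta^2\le d^{3/2-\Omega(1)}$. See \cite{Feige,Alek} for its origins,
\cite{Sch} for sum-of-squares lower bounds, and \cite{BH} for the full range of
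densities. We need hardness for only one $\alpha>0$ and one choice of $(N,\beta)$.
\item Hardness of tensor PCA \cite{RM} suffices. Suppose we observe
$\lambda\,x\otimes p\otimes q$ in standard Gaussian noise, with
$\lambda^2d^3=d^{1+\alpha'}$ and $\alpha<\alpha'<1/2$. By adding Gaussian noise,
split each entry into $M=\lceil\log d\rceil$ independent unit-variance copies
whose mean is divided by $\sqrt M$. Draw $N=d^3$ uniform triples; with high
probability none occurs more than $M$ times. The signs of the corresponding
copies form a noisy 3-XOR instance with $\beta\asymp\lambda/\sqrt M$, and pure
noise is mapped to the null distribution. Tensor PCA in turn admits a reduction
from a hypergraph planted clique problem \cite{BB}.
\end{enumerate}

\subsection{From full rank to rank one}\label{sec:transfer}

The next theorem concerns $B$ points in the convex hull of an arbitrary set
$\cA$. It writes them as points of $\cA$ plus a rank-one trace regression term.
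That term has far fewer than $B$ parameters, and its design is computationally
independent of the points.

\begin{theo}\label{theo:main}
Assume Hypothesis \ref{hyp:xor} and fix $C\ge1$. Let $B$ be sufficiently large,
$\delta=B^{-\alpha/100}$ and $1\le k\le1/\delta$. There are $m'\le\delta B$ and a
distribution $\mathsf Q$ on designs $\cZ=(Z_i)_{i\le kB}$ in $\sym^{m'}$ with the
following property. For every $\cA\subset[-1,1]^k$ and every
$\theta\in(\conv\cA)^B$, there is a random triple $(\cZ,a,v)$ with $a\in\cA^B$
and $v\in\R^{m'}$ such that:
\begin{enumerate}
\item[(i)] with probability at least $1-\delta$,
\[
\nnorm{\theta-a-\cZ(vv^\T)}_\infty\le B^{-C},\qquad
\nnorm v_2^2\le\delta B,\qquad
\Big\lVert\sum_iZ_i^2\Big\rVert_\infty\le\delta ;
\]
\item[(ii)] no circuit of size $B^C$, even one depending on $\theta$,
distinguishes the law of $\cZ$ from $\mathsf Q$ with advantage more than $\delta$.
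\end{enumerate}
\end{theo}

The proof rests on one observation. Samples of noisy 3-XOR with a common first
index $i$ can be combined into a matrix $A$ that hides a number $w$ of our choice
and satisfies $p^\T Aq\approx x_iw$. We cannot control the sign $x_i$. However, a
random sign times a chosen vector is exactly a martingale increment. With
$O(\log B)$ independent secrets we can thus hide all the increments of a
martingale that runs from $\theta$ to a point of $\cA^B$. The approximation errors
are removed by applying the same procedure to them a bounded number of times.

\textbf{Main result of this subsection.} Let $\cX_0:\sym^b\to\R^k$ be any design
whose matrices have spectral norm at most one. Let
\[
R_0=\inf_{\wh\mu}\ \sup_{\Sigma\in\psd^b,\ \tr\Sigma\le1}\
\frac1k\E\nnorm{\wh\mu-\cX_0(\Sigma)}_2^2
\]
be its minimax risk at noise level $\sigma$, with no restriction on rank or
computation. The \emph{$B$-fold repetition} of $\cX_0$ applies $\cX_0$ to each of
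the $B$ diagonal blocks of a matrix in $\sym^{Bb}$. A \emph{$\delta$-extension}
appends to each of these $kB$ measurement matrices a diagonal block
$Z_i\in\sym^{m'}$, where $m'\le\delta B$ and
$\nnorm{\sum_iZ_i^2}_\infty\le\delta$.

\begin{corro}[Transfer principle]\label{cor:transfer}
Assume Hypothesis \ref{hyp:xor} and fix $C\ge1$. Let $B$ be sufficiently large,
$\delta=B^{-\alpha/100}$, $k\le1/\delta$, $b\le B$ and $1/B\le\sigma\le B$. For
every $\cX_0$ as above and every estimator of circuit size at most $B^C$, there
are a $\delta$-extension of the $B$-fold repetition of $\cX_0$ and a matrix
$\Sigma^*=uu^\T$ of trace at most $(1+\delta)B$ on which the risk is at least
\[
R_0-16\,\delta .
\]
\end{corro}

\emph{Remarks.}
\begin{enumerate}
\item The appended block is small in dimension, trace and matrix variance, which
are the quantities behind Proposition \ref{prop:upper}. Its contribution to a
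single response need not be small.
\item The base design may have constant size, so that rank-one estimation is easy
for $\cX_0$ and for its repetition. The extension removes this advantage entirely.
\item Other structure fares no better than rank. If the blocks of $u$ are known
to lie in a compact subset $\mathcal U$ of the unit ball, for instance to be
sparse or non-negative, take $\cA=\{\cX_0(ww^\T):w\in\mathcal U\}$. The same proof
gives the minimax risk over $\conv\cA$ as the lower bound.
\end{enumerate}

\subsection{Optimality of the slow rate}\label{sec:slow}

From now on $n$, $S$ and $\sigma$ are arbitrary functions of $m$ with
$n\le m^{O(1)}$ and $\Gamma\ge1$.

\begin{theo}\label{theo:slow}
Assume Hypothesis \ref{hyp:xor}. For every efficient estimator and all large $m$,
there are a design satisfying Condition \ref{cond:design} and a rank-one
$\Sigma^*\in\psd^m$ of trace at most $S$ on which the risk is at least
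\[
c\,\frac{\sigma^2m}{n}\,\min\{\Gamma,\ m^{\alpha/400}\},
\]
where $c>0$ is a universal constant.
\end{theo}

\emph{Remarks.}
\begin{enumerate}
\item For $\Gamma\le m^{\alpha/400}$, the bound is a constant times the rate
\eqref{eq:Gamma}. An efficient estimator that knows $\sigma$ and $S$, and knows
that the rank is one, thus improves on the worst-case risk of \eqref{eq:ls} by at
most a factor $O(\log m)$. The estimator \eqref{eq:ls} uses none of this
information.
\item Take $n\asymp m^{1+\gamma}$ and $S/\sigma=m^{\gamma/2}$ with
$0<\gamma\le\alpha/400$. Exhaustive search has risk
$O(\sigma^2m^{-\gamma}\log m)$. Every efficient estimator has worst-case risk
$\Omega(\sigma^2)$, the same order as $\wh\mu=y$.
\item We have not optimized the exponent $\alpha/400$.
\end{enumerate}

\subsection{Rank-one measurements and the full range}\label{sec:rankone}

The ratio $\Gamma$ can be as large as $m$. A more specific hypothesis covers this
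whole range, and does so with the rank-one measurements emphasized in \cite{SLH}.

\begin{hypo}[Planted Boolean vector]\label{hyp:boolean}
Let $\nu\in(0,1/2)$ and $N=\lfloor d^{2-\nu}\rfloor$. For all large $d$, every
efficient test has advantage at most $1/2$ between $N$ samples from $N(0,I_d)$ and
$N$ samples
\[
z=(s+d^{-2}\xi)\,v+(I-vv^\T)g .
\]
Here $v$ is a common uniform unit vector, while the uniform sign $s$,
$\xi\sim N(0,1)$ and $g\sim N(0,I_d)$ are drawn independently for each sample.
\end{hypo}

The threshold $d^2$ was proposed in \cite{DDW}. Low-degree and sum-of-squares
evidence for hardness can be found in \cite{DDW,MaoWein,GJJPR}. The noise term
$d^{-2}\xi$ is needed because lattice reduction solves the noiseless problem
\cite{ZSWB}.

\begin{theo}\label{theo:rankone}
Assume Hypothesis \ref{hyp:boolean}, fix $\nu\in(0,1/2)$ and let $\Gamma\ge m^\nu$.
For every efficient estimator and all large $m$, there are a design
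$X_i=x_ix_i^\T$ satisfying Condition \ref{cond:design} and a rank-one
$\Sigma^*\in\psd^m$ of trace at most $S$ on which the risk is at least
$c\,\frac{\sigma^2m}{n}\,\Gamma^{1-\nu}$, where $c>0$ is universal.
\end{theo}

The proof does not use Theorem \ref{theo:main}. As in \cite{BDT,KKMR}, each sample
is split into a covariate and a response. Here the direction of the sample gives
the covariate and its length gives the response.

\section{Conclusion}\label{sec:conclusion}

Under Hypothesis \ref{hyp:xor}, every minimax lower bound for prediction over
\textsf{spd} matrices of bounded trace yields a computational lower bound of the
same size at rank one. Consequently, in a polynomial range of parameters, no
efficient regularization improves the worst-case prediction error of constrained
least squares by more than a logarithmic factor.

The lower bounds are conditional. They are also worst-case over designs: the hard
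designs are drawn jointly with $\Sigma^*$, so there is no conflict with the fast
rates known for Wishart designs. We do not know whether Hypothesis \ref{hyp:xor}
alone gives the matching bound for all $\Gamma\le m$.

\appendix

\section{Proof of Proposition \ref{prop:upper}}

(a) Let $\Delta=\wh\Sigma-\Sigma^*$, $D=\nnorm{\cX(\Delta)}_2/\sqrt n$ and
$\lambda_0=\nnorm{\frac1n\sum_i\eps_iX_i}_\infty$. By Condition \ref{cond:design},
\[
\tr\wh\Sigma\le\frac5n\sum_i\tr(X_i\wh\Sigma)\le5(2S+D),
\]
so $\nnorm\Delta_1\le11S+5D$. Optimality of $\wh\Sigma$ gives
$D^2\le2\lambda_0\nnorm\Delta_1$, and hence $D^2\le44\lambda_0S+100\lambda_0^2$.
The tail bound for Gaussian matrix series \cite[Theorem 4.1.1]{Tropp} reads
$\p(\lambda_0\ge t)\le2m\exp(-nt^2/(8\sigma^2m))$ here. It gives
$\E\lambda_0^2\le C\sigma^2m\log(2m)/n$, which accounts for the first term of
$\Gamma$.

Moreover, $\cX(\wh\Sigma)$ is the projection of $y$ onto a convex subset of the
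range of $\cX$ that contains $\cX(\Sigma^*)$. This range has dimension at most
$\min\{n,m^2\}$, so $\E D^2\le\sigma^2\min\{n,m^2\}/n$.

(b) For a unit vector $w$ we have $\frac1n\sum_i(w^\T X_iw)^2\le4m$. Therefore
$\frac1n\nnorm{\cX(\Delta)}_2^2\le4m\nnorm\Delta_1^2$ for all $\Delta\in\sym^m$.
Let $\eta=\sigma/(S\sqrt n)$, and take an $\eta\sqrt S$-net of the Frobenius ball
of radius $\sqrt S$ in $\R^{m\times r}$ with at most $(1+2/\eta)^{mr}$ points. Some
point $F$ of the net has $\nnorm{FF^\T-\Sigma^*}_1\le2\eta S$, and so has
prediction error at most $16\sigma^2m/n$. Least squares over $M$ candidates has
risk at most a constant times the sum of the smallest prediction error and
$\sigma^2\log(2M)/n$. This proves (b). \qed

\section{Proof of Theorem \ref{theo:main}}

All inequalities are for sufficiently large $B$. Let $L=2^J$ be the power of two
in $(\delta^{-10}/2,\delta^{-10}]$, and put
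\[
g=\lfloor L^2/k\rfloor,\qquad d=\lceil B/g\rceil,\qquad
T=\lceil d^{\alpha/2}/\beta^2\rceil,\qquad \eta=d^{-\alpha/5},\qquad
\omega=LJ\eta ,
\]
where $\beta=\beta_d$. Since $L\le B^{\alpha/10}$ and $\alpha<1/2$,
\begin{equation}\label{eq:params}
B^{9/10}\le d\le4kB/L^2,\qquad L\le d^{\alpha/9},\qquad
\omega\le d^{-\alpha/12},\qquad 3k\le L .
\end{equation}

\textbf{Tables.} A \emph{table} contains, for every $i\le d$, exactly $L^2$ batches
of $T$ noisy 3-XOR samples with first index $i$. It is either null, or planted
with one uniform secret $(x,p,q)$.

\begin{lemmaApp}\label{lem:table}
Every efficient test has advantage at most $d^{-\alpha/10}$ between a planted and
a null table, for all large $d$.
\end{lemmaApp}

\begin{proof}
Consider an instance as in Hypothesis \ref{hyp:xor}. With probability $1-o(1)$,
each first index occurs at least $N/(2d)\ge d^\alpha/(2\beta^2)$ times. Since
$L^2T\le2d^{3\alpha/4}/\beta^2$, we can form $\lfloor d^{\alpha/4}/4\rfloor$
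disjoint tables. For each table draw new uniform $x',p',q'\in\{\pm1\}^d$, and
multiply each label by $x'_ip'_jq'_{j'}$. A planted instance now yields
independent planted tables, and a null instance yields independent null tables.

Suppose a test has advantage greater than $d^{-\alpha/10}$ for infinitely many $d$.
Apply it to every table, and compare the fraction of acceptances with the midpoint
of its two acceptance probabilities. As $d^{\alpha/4}d^{-\alpha/5}\to\infty$, the
resulting test has advantage $1-o(1)$. This contradicts Hypothesis \ref{hyp:xor}.
\end{proof}

\textbf{Encoding a number.} To encode $w$ at scale $\rho>0$, first clip $w$ to
$[-\rho,\rho]$. Choose signs $\chi_1,\ldots,\chi_T$ by a fixed rule so that
$|\frac\rho T\sum_\tau\chi_\tau-w|\le\rho/T$. Given a batch
$(i,j_\tau,j'_\tau,s_\tau)_{\tau\le T}$, output
\[
A=\frac{\rho}{\beta T}\sum_{\tau=1}^T\chi_\tau s_\tau\,
e_{j_\tau}e_{j'_\tau}^\T\in\R^{d\times d}.
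\]

\begin{lemmaApp}\label{lem:encode}
Use the $dL^2$ batches of a table to encode $dL^2$ fixed numbers at scale $\rho$.
\begin{enumerate}
\item[(a)] For a null table, the joint law of the outputs does not depend on the
numbers.
\item[(b)] For a planted table, the following holds with probability
$1-\exp(-d^{\Omega(1)})$. Each output $A$, encoding a clipped value $w$ with first
index $i$, satisfies $|p^\T Aq-x_iw|\le\rho\eta$. Moreover, summing over all
outputs,
\[
\Big\lVert\sum AA^\T\Big\rVert_\infty\le\rho^2,\qquad
\Big\lVert\sum A^\T A\Big\rVert_\infty\le\rho^2 .
\]
\end{enumerate}
\end{lemmaApp}

\begin{proof}
(a) The products $\chi_\tau s_\tau$ are independent uniform signs, independent of
the indices.

(b) Condition on the secret. We have
$p^\T Aq=x_i\frac{\rho}{\beta T}\sum_\tau\chi_\tau\zeta_\tau$. Its mean is within
$\rho/T\le\rho\eta/2$ of $x_iw$. By Hoeffding's inequality, it differs from its
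mean by more than $\rho\eta/2$ with probability at most
$2\exp(-T\beta^2\eta^2/8)\le2\exp(-d^{\alpha/10}/8)$. Take a union bound.

Next place all outputs side by side in one matrix $\mathbf A$. Each $\E A$ is a
multiple of $pq^\T$ with spectral norm at most $\rho/d$. Hence
$\nnorm{\E\mathbf A}_\infty\le\rho L/\sqrt d\le\rho/2$. The matrix
$\mathbf A-\E\mathbf A$ is a sum of $dL^2T$ independent centered matrices $G$,
each of norm at most $H=2\rho/(\beta T)\le2\rho d^{-\alpha/2}$. As the indices
are uniform,
\[
V=\max\Big\{\Big\lVert\sum\E GG^\T\Big\rVert_\infty,
\Big\lVert\sum\E G^\T G\Big\rVert_\infty\Big\}
\le\frac{\rho^2L^2}{\beta^2T}\le\rho^2d^{-\alpha/4}.
\]
The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} bounds
$\p(\nnorm{\sum G}_\infty\ge t)$ by the sum of the two matrix dimensions times
$\exp(-t^2/(2V+2Ht/3))$. With $t=\rho/2$ we get
$\nnorm{\mathbf A}_\infty\le\rho$ with the stated probability. The transposed
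outputs are treated in the same way.
\end{proof}

\textbf{Walking from an average to one of its terms.} Suppose that for each
$i\le d$ we are given $L$ vectors $c_{i,t}\in[-\rho,\rho]^{L^2}$, indexed by
$t\in\{\pm1\}^J$. For a sign string $\pi$ of length at most $J$, let $M_{i,\pi}$
be the average of $c_{i,t}$ over the $t$ that begin with $\pi$. If $\pi$ has length
less than $J$, then
\[
M_{i,(\pi,\pm1)}=M_{i,\pi}\pm D_{i,\pi}
\quad\text{for a vector }D_{i,\pi}\in[-\rho,\rho]^{L^2}.
\]
Take $J$ new planted tables, with secrets $(x^r,p^r,q^r)$, $r=1,\ldots,J$. In round
$r$, put $\pi=(x_i^1,\ldots,x_i^{r-1})$, and encode the $L^2$ entries of
$-D_{i,\pi}$ at scale $\rho$, using the batches of table $r$ with first index $i$.
These numbers depend only on earlier tables and secrets. Lemma \ref{lem:encode}
therefore applies conditionally on the past.

Let $f_i\in\R^{L^2}$ be the vector obtained by summing, for each entry, the $J$
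values $(p^r)^\T Aq^r$. Let $t(i)=(x_i^1,\ldots,x_i^J)$. Since
$c_{i,t(i)}=M_{i,\emptyset}+\sum_rx_i^rD_{i,(x_i^1,\ldots,x_i^{r-1})}$, on the
events of Lemma \ref{lem:encode}(b) we have
\begin{equation}\label{eq:walk}
\nnorm{M_{i,\emptyset}-c_{i,t(i)}-f_i}_\infty\le J\rho\eta .
\end{equation}

\textbf{The construction.} We run this walk in stages $0,1,\ldots,Q$, where
$Q=\lceil14C/\alpha\rceil$. The scales are fixed in advance: $\rho_0=1$ and
$\rho_\kappa=3k\,\omega^{\kappa-1}$ for $\kappa\ge1$. In total we use $K=(Q+1)J$
tables. The bounds below hold on the intersection of the $K$ events of Lemma
\ref{lem:encode}(b), which has probability at least $1-\delta$. Outside it, the
procedure is still defined, because the encoder clips its input.

\emph{Stage $0$.} By Carath\'eodory's theorem, each of the $B$ components of
$\theta$ is a convex combination of $k+1$ points of $\cA$. Round $k$ of the weights
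down to multiples of $1/L$, and give the excess to the remaining point. Thus each
component is within $2k/L$ in $\ell_\infty$ of an average of $L$ points of $\cA$,
which we index by $t\in\{\pm1\}^J$.

Divide the components into $d$ groups of at most $g$. Let $\Theta_i\in\R^{L^2}$ be
the concatenation of the components in group $i$, padded with zeros. Let $c_{i,t}$
be the corresponding concatenation of the points with index $t$. Run the walk at
scale $\rho_0$. The selected vectors $c_{i,t(i)}$ define $a\in\cA^B$. By
\eqref{eq:walk}, the residual $R_i^1=\Theta_i-c_{i,t(i)}-f_i$ has entries bounded by
$2k/L+J\eta\le\rho_1/L$.

\emph{Stage $\kappa\ge1$.} Regard the residual $R_i^\kappa$, whose entries are
bounded by $\rho_\kappa/L$, as an $L\times L$ matrix. Let $h_t\in\{\pm1\}^L$ be the
rows of a Hadamard matrix, so that $\frac1L\sum_th_th_t^\T=I$. The matrices
\[
c_{i,t}=(R_i^\kappa h_t)\,h_t^\T
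\]
have average $R_i^\kappa$ and entries bounded by $\rho_\kappa$. Run the walk at
scale $\rho_\kappa$. The selected matrix can be written as
$\rho_\kappa\,\phi_i^\kappa(\psi_i^\kappa)^\T$ with
$\phi_i^\kappa,\psi_i^\kappa\in[-1,1]^L$. By \eqref{eq:walk}, the new residual
$R_i^{\kappa+1}=R_i^\kappa-c_{i,t(i)}-f_i$ has entries bounded by
$J\rho_\kappa\eta=\rho_{\kappa+1}/L$.

After stage $Q$, the entries of the residual are at most
$\omega^Q\le B^{-3\alpha Q/40}\le B^{-C}$, by \eqref{eq:params}.

\textbf{Proof of (i).} Let $z\in[-1,1]^{m'}$ collect the vectors $p,q$ of all $K$
tables and all the vectors $\phi_i^\kappa,\psi_i^\kappa$. Then
\[
m'=2dK+2dLQ\le4(Q+1)dL\le32(Q+1)\,\delta^9B\le\delta B .
\]
Consider a coordinate of $\theta$ that lies in group $i$, at position $(l,l')$ of
the $L\times L$ array. Summing over the stages shows that this coordinate of
$\theta-a$ is within $B^{-C}$ of
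\begin{equation}\label{eq:form}
\sum_{\text{tables}}p^\T Aq\;+\;
\sum_{\kappa=1}^Q\rho_\kappa\,(\phi_i^\kappa)_l\,(\psi_i^\kappa)_{l'},
\end{equation}
where $A$ is the output of the table for this coordinate. Expression
\eqref{eq:form} is a quadratic form in $z$. Let the measurement matrix of this
coordinate be $\delta^7$ times its symmetric matrix, and put $v=\delta^{-7/2}z$.
This defines $\cZ$ and proves the first bound in (i). Also
$\nnorm v_2^2\le\delta^{-7}m'\le\delta B$.

The matrices of the forms \eqref{eq:form} are simultaneously block diagonal, with
one block for each table and one for each pair $(i,\kappa)$. On the block of a
table, the sum of their squares has norm at most $(3k)^2/4$, by Lemma
\ref{lem:encode}(b). On the block of $(i,\kappa)$, it has norm at most
$L\rho_\kappa^2/4$. Hence
\[
\Big\lVert\sum_iZ_i^2\Big\rVert_\infty\le\tfrac94\,\delta^{14}k^2L
\le\tfrac94\,\delta^2\le\delta .
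\]

\textbf{Proof of (ii).} The design $\cZ$ is a fixed function of the encoder
outputs $A$. Indeed, the secrets and the values of $\phi_i^\kappa,\psi_i^\kappa$
enter \eqref{eq:form} as variables and not as coefficients.

Number the tables in order of use. Let $\mathsf H_r$ be the law of $\cZ$ when the
first $r$ tables are planted and used as above, while the others are null and
encode zeros. Then $\mathsf H_K$ is the law just constructed. The law
$\mathsf Q=\mathsf H_0$ does not depend on $\cA$ or $\theta$.

Suppose we are given a table that is either planted or null. Sample the first
$r-1$ tables together with their secrets, and compute from them the numbers to be
encoded by table $r$. Encode these with the given table, which does not require
its secret. Complete the design with null tables encoding zeros. If the given table
is planted, the result has law $\mathsf H_r$. If it is null, the result has law
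$\mathsf H_{r-1}$, by Lemma \ref{lem:encode}(a).

With $\theta$ and the points of stage $0$ built in, this procedure is a circuit of
size polynomial in $d$. By Lemma \ref{lem:table}, a circuit of size $B^C$ has
advantage at most $d^{-\alpha/10}$ between $\mathsf H_{r-1}$ and $\mathsf H_r$.
This bound is uniform in $k,\cA,\theta,r$, since a sequence of exceptions would
itself define a family of circuits. The advantage between $\mathsf H_0$ and
$\mathsf H_K$ is therefore at most $Kd^{-\alpha/10}\le\delta$. \qed

\section{Proof of Corollary \ref{cor:transfer}}

Let $\cA=\{\cX_0(ww^\T):\nnorm w_2\le1\}\subset[-1,1]^k$. Its convex hull is the
image under $\cX_0$ of the \textsf{spd} matrices of trace at most one. Apply
Theorem \ref{theo:main} with a constant $C'\ge3$ large enough that the test below
has size at most $B^{C'}$.

Given $\cZ$ and $\theta\in(\conv\cA)^B$, append $\cZ$ to the $B$-fold repetition
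of $\cX_0$, and run the estimator on this design with data
$y\sim N(\theta,\sigma^2I)$. Clip its output to $[-1,1]^{kB}$, call the result
$\wh\theta$, and put
\[
\ell=\frac1{kB}\nnorm{\wh\theta-\theta}_2^2\in[0,4].
\]
If $\cZ\sim\mathsf Q$, the design is just independent randomization. Since
$\conv\cA$ is compact, the base problem has a least favorable prior, with Bayes
risk $R_0$. Under the $B$-fold product of this prior, every estimator has Bayes
risk at least $R_0$ on each component. We can therefore fix $\theta$ such that
$\E\ell\ge R_0$ when $\cZ\sim\mathsf Q$.

Let $(\cZ,a,v)$ be the triple of Theorem \ref{theo:main} for this $\theta$. Apply
(ii) to the test that draws $y$, computes $\ell$ and accepts with probability
$\ell/4$. This gives $\E\ell\ge R_0-4\delta$. The event in (i) has probability at
least $1-\delta$. Hence it contains a realization of $(\cZ,a,v)$ for which the
conditional expectation of $\ell$ is at least $R_0-8\delta$. Fix this realization.

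Write $a=(\cX_0(w_jw_j^\T))_{j\le B}$ with $\nnorm{w_j}_2\le1$, and put
$u=(w_1,\ldots,w_B,v)$. Then $\nnorm u_2^2\le(1+\delta)B$. The mean response at
$uu^\T$ is $\mu=a+\cZ(vv^\T)$, and $\nnorm{\mu-\theta}_\infty\le B^{-3}$. The
total variation distance between $N(\mu,\sigma^2I)$ and $N(\theta,\sigma^2I)$ is at
most $\sqrt{kB}\,B^{-3}/\sigma\le\delta$. So $\E\ell\ge R_0-12\delta$ when
$y\sim N(\mu,\sigma^2I)$. Finally, in each coordinate,
\[
(\wh\theta_i-\theta_i)^2\le(\wh\mu_i-\mu_i)^2+4|\mu_i-\theta_i| ,
\]
because $|\wh\theta_i-\theta_i|\le\min\{2,\,|\wh\mu_i-\mu_i|+|\mu_i-\theta_i|\}$.
The risk at $uu^\T$ is thus at least $R_0-16\delta$. \qed

\section{Proof of Theorem \ref{theo:slow}}

Put $h=\lfloor\min\{\Gamma,m^{\alpha/400}\}\rfloor$,
$B=\lfloor m/(128h)\rfloor$, $k=h^2$ and $\sigma_0=1/(4h^{3/2})$.

\textbf{The base problem.} Let $\cX_0$ consist of the matrices
$e_je_{h+j'}^\T+e_{h+j'}e_j^\T\in\sym^{2h}$, $1\le j,j'\le h$. They have spectral
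norm one, and their squares sum to $hI$. Let $U$ be uniform on the set
$\{U\in\R^{h\times h}:\nnorm U_\infty\le4\sqrt h\}$, and put
\[
\Sigma=\frac1{2h}\begin{bmatrix}I&U/(4\sqrt h)\\U^\T/(4\sqrt h)&I\end{bmatrix}.
\]
This matrix is \textsf{spd} with unit trace, and $\cX_0(\Sigma)=\sigma_0U$. At noise
level $\sigma_0$ we thus observe $Y=U+G$, with $G$ a standard Gaussian matrix.

Since $\E\nnorm G_\infty\le2\sqrt h$, the support of $U$ has Gaussian measure at
least $1/2$. Its volume is therefore at least $(2\pi)^{k/2}/2\ge1$, so $U$ has
non-negative differential entropy. As $\nnorm U_2^2\le16k$, the mutual information
of $U$ and $Y$ is at most $\frac k2\log17$. The conditional entropy of $U$ given
$Y$ is then at least $-\frac k2\log17$. The Gaussian law maximizes entropy at a
given second moment, so every estimator of $U$ has mean squared error at least
$1/(17\cdot2\pi e)>1/300$ per entry. Thus $R_0\ge\sigma_0^2/300$.

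For large $m$ we have $B\ge m^{9/10}$, so that $\delta h^3\to0$. Corollary
\ref{cor:transfer} applies at noise level $\sigma_0$, with
\begin{equation}\label{eq:base}
R_0-16\delta\ge\sigma_0^2/400 .
\end{equation}

\textbf{Meeting Condition \ref{cond:design}.} Let $X'_1,\ldots,X'_{n_0}$, with
$n_0=Bh^2$, be any $\delta$-extension. Its dimension is less than $m$, and we pad
it with zeros to dimension $m$. Let $t=\lfloor n/(2n_0)\rfloor$. Since $h\le n/m$,
we have $t\ge1$, and so $t\ge n/(4n_0)$. Use each of the $2n_0$ matrices
\[
I\pm Bh\,X'_i
\]
exactly $t$ times, and let the remaining measurement matrices be $I$. The average
of this design is $I$. As $\nnorm{\sum_i(X'_i)^2}_\infty\le h$, the average of its
squares has norm at most $1+B^2h^3/n_0=1+Bh\le4m$. So Condition \ref{cond:design}
holds.

Given $u$ with $\nnorm u_2^2\le(1+\delta)B$, use one padded coordinate to extend
it to $\bar u\in\R^m$ with $\nnorm{\bar u}_2^2=2B$. Put
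\[
\Sigma^*=\frac{S'}{2B}\,\bar u\bar u^\T,\qquad
S'=\sigma\sqrt{\frac{32h}{t}}\le\sigma\sqrt{\frac{128Bh^3}{n}}
\le\sigma h\sqrt{\frac mn}\le S .
\]
With $\theta_i=u^\T X'_iu$, the mean responses are $S'\pm\lambda\theta_i$, where
$\lambda=S'h/2=\sigma/(\sigma_0\sqrt{2t})$. The remaining mean responses equal $S'$.

\textbf{Transferring the bound.} Take the signed average of the $2t$ responses
belonging to $i$ and divide it by $\lambda$. This statistic has law
$N(\theta_i,\sigma_0^2)$, and these statistics are jointly sufficient. From them
the full data can be generated by adding independent Gaussian noise. An efficient
estimator $\wh\mu$ for \eqref{eq:model} therefore gives an efficient estimator
$\wh\theta$ for the extension, by applying the same signed averages to $\wh\mu$.
By Jensen's inequality,
\[
\frac1n\nnorm{\wh\mu-\cX(\Sigma^*)}_2^2
\ge\frac{2t\lambda^2}{n}\nnorm{\wh\theta-\theta}_2^2
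=\frac{\sigma^2n_0}{n}\cdot\frac{\nnorm{\wh\theta-\theta}_2^2}{n_0\sigma_0^2}.
\]
By Corollary \ref{cor:transfer} and \eqref{eq:base}, some extension and some $u$
give risk at least $\sigma^2n_0/(400n)$. Finally,
$n_0\ge mh/256\ge m\min\{\Gamma,m^{\alpha/400}\}/512$. \qed

\section{Proof of Theorem \ref{theo:rankone}}

Put $d=\lfloor\Gamma\rfloor$, $N=\lfloor d^{2-\nu}\rfloor$, $B=\lfloor m/d\rfloor$
and $t=\lfloor n/(2BN)\rfloor$. Since $d\le n/m$, we have $t\ge1$ for large $m$.
Since $\Gamma\ge m^\nu$, a size polynomial in $m$ is polynomial in $d$.

\textbf{The design.} Take $B$ disjoint blocks of $d$ coordinates. In block $j$
place an independent planted instance of Hypothesis \ref{hyp:boolean}, with hidden
vector $v_j$. For each of its samples $z$, use $m\,zz^\T/\nnorm z_2^2$ as a
measurement matrix $t$ times. For each of the at most $m/2$ remaining coordinates
$l$, use $m\,e_le_l^\T$ exactly $\lfloor n/(2m)\rfloor$ times. Complete the design
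with zero matrices.

The samples are sub-Gaussian, their covariance is $I+O(d^{-4})$, and
$N\ge d^{3/2}$ for large $d$. By standard concentration, with probability $1-o(1)$
all samples have $\nnorm z_2^2=(1+o(1))d$ and all $B$ sample covariance matrices
are $I+o(1)$ in spectral norm. On each block, the average of the design is then
$\frac{tBN}{n}\cdot\frac{m}{Bd}\,(I+o(1))$, and this scalar factor lies in
$[1/4,1]$. On the remaining coordinates the average lies in $[1/4,1/2]$. As
$X_i^2=mX_i$, Condition \ref{cond:design} holds with probability $1-o(1)$.

\textbf{The signal.} Let $\lambda=\sigma\sqrt{d/t}$,
$u=\sqrt{\lambda d/m}\,(v_1,\ldots,v_B,0)$ and $\Sigma^*=uu^\T$. For large $m$,
\[
\tr\Sigma^*\le\lambda\le2\sigma d^{1-\nu/2}\sqrt{m/n}\le S .
\]
A sample $z$ in block $j$ has mean response $\lambda+(\sigma/\sqrt t)\,F'(z)$,
where
\[
F'(z)=\sqrt d\,\Big(\frac{d\,(z^\T v_j)^2}{\nnorm z_2^2}-1\Big).
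\quad\text{We compare it with}\quad
F(z)=\sqrt d\,\Big(\frac{d}{\nnorm z_2^2}-1\Big),
\]
which can be computed without $v_j$. Write $F_j,F'_j\in\R^N$ for the vectors of
these values in block $j$. Since $(z^\T v_j)^2=(s+d^{-2}\xi)^2$, for any given
block
\begin{equation}\label{eq:close}
\nnorm{F_j-F'_j}_2=O_{\p}\big(\sqrt{dN}\,d^{-2}\big)=o_{\p}(1).
\end{equation}

\textbf{The test.} Suppose an efficient estimator has risk at most
$\kappa\sigma^2BN/n$ on all the instances allowed in the theorem, for infinitely
many $m$. Average its output over the $t$ repetitions, subtract $\lambda$ and
multiply by $\sqrt t/\sigma$. This gives estimates $\wh F_j$. By Jensen's
inequality, some block $j$ satisfies
\[
\E\big[\nnorm{\wh F_j-F'_j}_2^2\,
\mathbf 1\{\text{Condition \ref{cond:design} holds}\}\big]\le\kappa N .
\]
Given an instance to be tested, place it in block $j$, and generate its responses
with $F$ in place of $F'$. Simulate everything else as above. Accept if
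$\nnorm{\wh F_j-F_j}_2^2\le20\kappa N$.

If the instance is planted, \eqref{eq:close} shows that the simulated data are
within $o(1)$ in total variation of model \eqref{eq:model}. By Markov's inequality
and \eqref{eq:close}, the test accepts with probability at least $0.9-o(1)$.

If the instance is null, the lengths of its samples are independent of their
directions, so $F_j$ is independent of the design. Its entries are independent
copies of $\sqrt d\,(d/\chi_d^2-1)$. This variable has second moment tending to
$2$, and by Stirling's formula the maximum of its density tends to
$1/\sqrt{4\pi}$. For large $d$ these are at most $3$ and $1$. The data depend on
$F_j$ only through the sufficient statistic $Y=F_j+G$, with $G\sim N(0,I_N)$.
Conditionally on the remaining independent randomness, $\wh F_j$ is a function of
$Y$. The pair $(F_j,Y)$ has density at most one, and a ball of radius
$\varrho\sqrt N$ in $\R^N$ has volume at most $(2\pi e\varrho^2)^{N/2}$. The test
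therefore accepts with probability at most
\[
\p\big(\nnorm Y_2^2>40N\big)+(2\pi e\cdot40)^{N/2}(2\pi e\cdot20\kappa)^{N/2}
\le0.1+o(1),
\]
if $\kappa$ is a small enough universal constant.

The advantage is at least $0.8-o(1)$, which contradicts Hypothesis
\ref{hyp:boolean}. The worst-case risk thus exceeds $\kappa\sigma^2BN/n$ for all
large $m$, and $BN\ge m\,\Gamma^{1-\nu}/8$. \qed

\end{document}
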